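# EE-Chain: Learning the Most Efficient Markov Kernel at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate an expectation with a budget $T$, given $K$ reversible Markov kernels of unknown efficiency. The kernels may mix arbitrarily slowly, and the chain can be restarted from the target at a price. We propose an algorithm, *EE-Chain*, that treats restarted blocks as unbiased oracles and selects among them by a bandit rule applied to their sample variances. Its mean squared error matches the cost-adjusted asymptotic variance of the best kernel, with leading constant one and a remainder of order $K^{1/3}T^{-4/3}$. We prove that this remainder is minimax optimal up to an absolute constant, so the problem is strictly harder than its counterpart for independent estimators. Up to logarithms, we also attain the optimal order $T^{-4/3}$ against the best mixture of the kernels, which covers the selection probabilities of a random-scan Gibbs sampler.

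## 1 Introduction

Markov chain Monte Carlo (MCMC) is a standard way to compute expectations in probabilistic machine learning. Given a target $\pi$ and a function $f$, it runs a chain $X_1,X_2,\ldots$ with a $\pi$-invariant kernel $P$ and averages the values $f(X_j)$. If a step costs $c$ and the asymptotic variance is $v(P)$, then a large budget $T$ buys a mean squared error of about $c\,v(P)/T$. This product can vary by orders of magnitude between kernels, and it is rarely known in advance.

Adaptive MCMC tunes the kernel during the run. It usually optimizes a proxy, such as a covariance match [1], an acceptance rate [2], a jump distance [3], or a truncated autocorrelation sum [4, 5]. The theory provides consistency, central limit theorems and error rates, typically under mixing conditions that hold across the kernel family [6–8]. It does not say that the error is that of the best kernel. The choice of selection probabilities for a random-scan Gibbs sampler is an old instance of this question [9, 10], and the method of [11] addresses it through a Gaussian surrogate of the target.

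Independent estimators are much better understood. Neufeld et al. [12] showed that the excess error of an adaptive average of unbiased estimators is a bandit regret, with minimax order $\sqrt K\,T^{-3/2}$. Donmez, Raginsky and Singer [13] used such an identity in EE-Grad. There, every mini-batch oracle receives the same per-round budget, pays an overhead out of it, and is scored by the trace of its sample covariance. Shaloudegi and György [14] pointed out the difficulty of extending the bandit approach to MCMC. They proposed a rule based on Stein discrepancies, whose regret calculation treats the block scores as independent. The basic obstacle is that a kernel can look excellent for a long time, because its variance comes from a trap that it has not yet entered.

In this paper, we determine the price of not knowing the best kernel. We carry the oracle construction of [13] over to Markov chains, with a restart as the overhead. The main new ingredient is an inequality for reversible chains: restarting reduces the variance by enough to pay for the fourth moment of a block. Rare traps therefore cannot ruin the selection, and no mixing assumption on the candidate kernels is needed. A matching lower bound holds already on four states.

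We then compete with all mixtures of the kernels, and show that one geometrically ergodic kernel can replace exact restarts. To our knowledge, these are the first finite-budget guarantees with leading constant one against the best of arbitrary reversible kernels or their best random scan, and the first minimax lower bound for either problem.

## 2 Cost-Variance Tradeoff and Block Oracles

Let $f$ take values in $\mathbb R^d$, with $\|f(x)-f(y)\|\le1$ for all states $x,y$. Write
$$\mu=\pi(f),\qquad \bar f=f-\mu,\qquad \sigma^2=\pi(\|\bar f\|^2),$$
and note that $\|\bar f(x)\|\le 1$ for all $x$. A $\pi$-reversible kernel $P$ is a self-adjoint contraction on the space of centered square-integrable $\mathbb R^d$-valued functions. We denote the norm of this space by $\|\cdot\|_\pi$. If $\nu$ is the spectral measure of $\bar f$, which has mass $\sigma^2$, then the asymptotic variance is [15]
$$v(P)=\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\nu(d\lambda)\in[0,\infty].$$

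We are given $\pi$-reversible kernels $P_1,\ldots,P_K$ as black boxes. An algorithm holds a current state and has two operations:

- a *step* with $P_k$, at a known cost $c_k\in(0,\tau]$;
- a *refresh*, which replaces the state by an independent draw from $\pi$, at a known cost $\tau$.

The algorithm begins with a refresh and chooses each operation using the past states and its own randomness. It spends at most $T$ and outputs any estimate $\hat\mu$. One should think of $\tau$ as the cost of a burn-in; Section 6 makes this precise.

With $v_k=v(P_k)$, the benchmark and the *excess error* are
$$V_*=\min_k c_kv_k,\qquad \mathcal E=\mathbb E\|\hat\mu-\mu\|^2-\frac{V_*}{T}.$$
Let $\mathcal C(K,\tau,V)$ be the class of instances in which some minimizer $k$ satisfies $c_k(v_k+\sigma^2)\le V$. For kernels with nonnegative spectrum we have $\sigma^2\le v_k$, so $V=2V_*$ is admissible. The minimax excess error over this class will turn out to have the order
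$$\mathcal R=\frac{(KV^2\tau^2)^{1/3}}{T^{4/3}}.$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Given a block budget $B\ge\tau$, we define the *block oracle* $\mathrm{BO}(k,B)$ as follows. It obtains $X_1$ by a refresh, runs $P_k$ until it has $m_k=\lceil B/c_k\rceil$ states, and returns
$$Y=\frac1{m_k}\sum_{j=1}^{m_k}f(X_j).$$
Every block oracle costs at most $B+\tau$ and is unbiased, even if $P_k$ is reducible. Only its variance is unknown. Short blocks waste the budget on refreshes, while long blocks leave few trials for learning.

## 3 The EE-Chain Algorithm

EE-Chain runs for $n=\lfloor T/(2(B+\tau))\rfloor$ rounds. On round $t$, it calls one block oracle twice, receives $Y_t$ and $Y_t'$, and records the loss
$$\ell_t=\|Y_t-Y_t'\|^2\in[0,1].$$
This is twice the trace of the sample covariance of the two outputs, which is the score used in [13]. Adaptation at regeneration times goes back to [16], and pairs of independent blocks were used to estimate the variance of a single chain in [17].

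Let $N_k$ be the number of earlier rounds that used oracle $k$, and let $A_k$ be their total loss. The algorithm picks
$$k_t\in\arg\min_k\ \frac{(A_k-a)_+}{\max(N_k,1)},\qquad a=289.\tag{1}$$
Thus each oracle is forgiven a fixed amount of loss. Exploration bonuses proportional to $1/N_k$ also appear in [18].

> **Algorithm 1: EE-Chain**
>
> **Input:** total budget $T$, block budget $B$.
>
> **Initialization:** $A_k=N_k=0$ for all $k$.
>
> **For** $t=1,\ldots,n$: choose $k_t$ by (1), call $\mathrm{BO}(k_t,B)$ twice, and update $A_{k_t}$ and $N_{k_t}$.
>
> **Output:** $\hat\mu=\frac1{2n}\sum_{t=1}^n(Y_t+Y_t')$.

## 4 EE-Chain Performance Guarantees

We first bound the error of EE-Chain, and then show that no algorithm has a smaller order of excess error.

**Theorem 1.** *If $B\ge\tau$ and $n\ge1$, then for every $k$,*
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac1{2nB}\Big(c_kv_k+\frac{2\sigma^2c_k^2}{B}\Big)+\frac{73K}{n^2}.\tag{2}$$
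*In particular, let $V\le\tau$, $T\ge8K\tau^2/V$ and $B=(V\tau T/K)^{1/3}$. Then $\mathcal E\le C\mathcal R$ on all of $\mathcal C(K,\tau,V)$.*

*Proof.* We express the error as a cumulative bandit loss. We then apply a regret bound that involves the second moment of the comparator's loss, and absorb that moment using the variance saved by restarting.

Given the past, $Y_t$ and $Y_t'$ are independent and identically distributed with mean $\mu$. Hence the vectors $(Y_t+Y_t')/2-\mu$ are martingale differences. The conditional mean of their squared norm is a quarter of that of $\ell_t$. Therefore
$$\mathbb E\|\hat\mu-\mu\|^2=\frac1{4n^2}\,\mathbb E\sum_{t=1}^n\ell_t.\tag{3}$$

Fix $k$ with $v_k<\infty$. Let $Z,Z'$ be independent centered outputs of $\mathrm{BO}(k,B)$, and let $\ell=\|Z-Z'\|^2$. Then $\mathbb E\ell=2\mathbb E\|Z\|^2$ and
$$\mathbb E\ell^2=2\mathbb E\|Z\|^4+2(\mathbb E\|Z\|^2)^2+4\mathbb E\langle Z,Z'\rangle^2\le8\mathbb E\|Z\|^4.$$
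Lemma 2 with $a=289$ gives
$$\mathbb E\sum_{t=1}^n\ell_t\le2n\Big(\mathbb E\|Z\|^2+\frac{\mathbb E\|Z\|^4}{144}\Big)+290K.$$
Lemma 1 shows that, for every reversible kernel,
$$\mathbb E\|Z\|^2+\frac{\mathbb E\|Z\|^4}{144}\le\frac{v_k}{m_k}+\frac{2\sigma^2}{m_k^2}.$$
Substituting into (3) and using $m_k\ge B/c_k$ proves (2).

For the second claim, the assumptions give $2\tau\le B\le T/4$. Hence $n\ge T/(6B)$ and $T/(2nB)\le(1+1/n)(1+\tau/B)$. Apply (2) to the minimizer in the definition of the class, for which $\sigma^2c_k^2\le V\tau$. We obtain
$$T\mathcal E\le C\Big(\frac{V\tau}{B}+\frac{VB}{T}+\frac{KB^2}{T}\Big).$$
The middle term is at most the last, and the other two both equal $T\mathcal R$. $\square$

Inserting the usual $\sqrt{Kn}$ regret bound into (3) and optimizing $B$ would give only the order $T^{-6/5}$. The cancellation in Lemma 1 is what yields the right exponent.

**Theorem 2.** *Let $K\ge2$, $V\le\tau/2$ and $T\ge CK\tau^2/V$. For every algorithm, some instance in $\mathcal C(K,\tau,V)$ has $\mathcal E\ge c\mathcal R$. The instance has four states, a scalar $f$, equal step costs and irreducible kernels.*

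*Proof.* We build a rare trap that one hidden kernel enters and leaves slightly faster than the others. A van Trees argument [20] shows that the algorithm pays both for refreshes and for steps with the other kernels. A testing argument then shows that it cannot avoid both payments.

*The instances.* Rescaling all costs, $T$ and $V$ by one factor changes neither $\mathcal E$ nor $\mathcal R$. So we may take $V=1$ and $\tau\ge2$, and we set all $c_k=1$. Define
$$\eta=10^{-6},\qquad M=\frac K{48\eta^2},\qquad \gamma=\Big(\frac{84M}{\tau T}\Big)^{1/3},\qquad p=\frac{\tau\gamma^2}{84}.$$
Then $\gamma pT=M$. If $C$ is large enough, then $p\le\gamma\le\tau\gamma\le10^{-5}\eta$.

The states are $(z,u)\in\{0,1\}^2$, and $f=(z+u)/2$. An instance is indexed by $i\in\{1,\ldots,K\}$, $\theta\in[-1,1]$ and $s\in[1,2]$. Every kernel redraws $z$ from $\mathrm{Ber}(q)$, where $q=e^\theta/(1+e^\theta)$. Independently, $P_k$ flips $u$ with probability $(1+\eta\mathbf 1\{k=i\})\beta_u$, where
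$$\beta_0=\gamma p/s,\qquad \beta_1=\gamma s.$$
All kernels are reversible for $\pi=\mathrm{Ber}(q)\otimes\mathrm{Ber}(w)$, where $w=p/(p+s^2)$. Thus $2\mu=q+w$. The best kernel is $P_i$. With $\psi(s)=2p/s^3$,
$$4v_i=q(1-q)+w(1-w)\Big(\frac2{(1+\eta)(\beta_0+\beta_1)}-1\Big)\le q(1-q)+\frac{\psi(s)}{(1+\eta)\gamma}.\tag{4}$$
In particular $v_i+\sigma^2\le1$, so each instance belongs to the class.

*The Bayes risk.* Draw $i,\theta,s$ independently, with $i$ uniform. Give $\theta$ and $s$ the squared-cosine densities that vanish at the ends of their intervals. Each of these has Fisher information at most $40$. Expectations now include this prior. Put
$$\zeta=\mathbb E[q(1-q)],\qquad \Psi=\mathbb E\psi(s),\qquad \omega=\frac1{(1+\eta)\gamma T}.$$
By (4), $4\mathbb EV_*/T\le\zeta/T+\omega\Psi$.

We may assume $\hat\mu\in[0,1]$. Let $\Xi_\theta$ and $\Xi_s$ be the partial derivatives of the log joint density of the parameters and the transcript. Integration by parts gives
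$$\mathbb E[2(\hat\mu-\mu)\Xi_\theta]=\zeta,\qquad \mathbb E[2(\hat\mu-\mu)\Xi_s]=\mathbb Ew'(s)\le-(1-2p)\Psi.$$
Each score is a prior score plus a martingale with one increment per operation. The two coordinates are updated conditionally independently, so $\mathbb E[\Xi_\theta\Xi_s]=0$. Apply $x^2\ge2xy-y^2$ with $x=2(\hat\mu-\mu)$ and $y=\Xi_\theta/T-\omega\Xi_s$. This yields
$$4\mathbb E(\hat\mu-\mu)^2\ge\frac{2\zeta}T-\frac{\mathbb E\Xi_\theta^2}{T^2}+2\omega(1-2p)\Psi-\omega^2\mathbb E\Xi_s^2.\tag{5}$$

Let $R$ be the number of refreshes, and let $T_i$ be the number of steps with $P_i$. There are at most $T-\tau R/2$ operations. Each carries information $q(1-q)\ge1/6$ about $\theta$. Hence
$$\mathbb E\Xi_\theta^2\le40+\zeta T-\tau\,\mathbb ER/12.\tag{6}$$

A step with flip probability $\beta\le4\gamma$ carries information $\beta/(s^2(1-\beta))\le(1+8\gamma)\beta/s^2$ about $s$. The expected sum of the flip probabilities is the expected number of flips. Given the parameters, the expected number of upward flips is at most $(\gamma p/s)\,\mathbb E[T+\eta T_i\mid i,\theta,s]$. Each downward flip ends a visit to $u=1$, which began with an upward flip or with a refresh. A refresh returns $u=1$ with probability at most $p$, and itself carries information $4p/(p+s^2)^2\le4p$. Using $\psi\ge p/4$, we get
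$$\begin{aligned}\mathbb E\Xi_s^2&\le40+(1+8\gamma)\gamma\,\mathbb E[\psi(s)(T+\eta T_i)]+6p\,\mathbb ER\\&\le40+(1+8\gamma)\frac\Psi\omega-\frac{\eta M}4\,\mathbb E\Big[1-\frac{T_i}T\Big]+6p\,\mathbb ER.\end{aligned}\tag{7}$$

*Conclusion.* Our parameters satisfy $\tau/(12T^2)\ge7p\omega^2$, $T^{-2}\le\omega^2$ and $\Psi\le4M\omega$. Insert (6) and (7) into (5), and subtract $\zeta/T+\omega\Psi$. The prior average $\bar{\mathcal E}$ of the excess error then obeys
$$4\bar{\mathcal E}\ge\omega^2\Big(\frac{\eta M}4\,\mathbb E\Big[1-\frac{T_i}T+\frac{pR}M\Big]-48\gamma M-80\Big).$$
By Lemma 3, the expectation is at least $1/16$. Both $48\gamma M$ and $80$ are at most $\eta M/256$. Therefore
$$4\bar{\mathcal E}\ge\omega^2\eta M/128\ge c\,(K\tau^2)^{1/3}T^{-4/3},$$
and some instance has excess error at least $\bar{\mathcal E}$. $\square$

## 5 Performance Against the Best Random Scan

In this section, $K\ge2$, all steps cost $1$, and the benchmark is
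$$v_*=\inf_\alpha\ v\Big(\sum_{k=1}^K\alpha_kP_k\Big),$$
where $\alpha$ ranges over probability vectors. When $P_k$ resamples the $k$th coordinate, $v_*$ is the variance of the optimal random-scan Gibbs sampler. It can be finite even when every $v_k$ is infinite.

Suppose that $v_*+\sigma^2\le V\le\tau$, and set
$$\Lambda=K^{21/2}\ln^4T,\quad \varepsilon=\Big(\frac{\Lambda\tau^2}{VT}\Big)^{1/3},\quad b=\frac\tau\varepsilon,\quad m=\lceil3b\ln T\rceil,\quad n=\Big\lfloor\frac{(1-\varepsilon)T}{4m+2\tau}\Big\rfloor.$$
Let $P_0$ be the kernel that refreshes with probability $1/\tau$ and otherwise stays put. Its expected cost is $1$. For a probability vector $x=(x_0,\ldots,x_K)$, define
$$Q_x=\varepsilon P_0+(1-\varepsilon)\sum_{k=0}^Kx_kP_k,\qquad F(x)=v(Q_x),\qquad F_*=\min_xF(x).$$
The refresh rate is thus learned along with the scan. This makes the variance estimates accurate at every nearly optimal $x$.

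A *round at $x$* runs two blocks of $2m$ states of $Q_x$, each begun by a refresh. Its output is the average of $f$ over both blocks. Let $D_j$ be the difference between the sums of $f$ over the first $j$ states of the two blocks. The round estimates $F(x)$ by
$$y=\frac{\|D_{2m}\|^2-\|D_m\|^2}{2m}.$$

Our algorithm uses these estimates to follow the minimizers of
$$\Phi_\rho=\rho F+\Gamma,\qquad \Gamma(x)=-\sum_{k=0}^K\ln x_k,$$
as $\rho$ grows. Path following is classical [22], and exploration in the local norm of a barrier was introduced for bandits in [23]. Derivatives and bases refer to the $K$-dimensional tangent space of the simplex. Let $h=c_0/K$ and $\delta=1/(20\sqrt{K+1})$. The absolute constants $c_0$ and $C_1$ are fixed in the proofs.

> **Algorithm 2: EE-Scan**
>
> **Initialization:** $\rho=\rho_0=1/(20(K+1)\tau)$, $x$ uniform, and $e_1,\ldots,e_K$ orthonormal for $\nabla^2\Gamma(x)$.
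>
> **While** $\rho\le K/(\varepsilon V)$:
>
> 1. Run $\lceil C_1mK^7\rho\ln T\rceil$ rounds at each *query point* $x$, $x+he_i$, $x+he_i+he_j$. At each, let $\hat\Phi$ be $\Gamma$ plus $\rho$ times the average of $y$.
> 2. Set $\hat g_i=[\hat\Phi(x+he_i)-\hat\Phi(x)]/h$ and $\hat H_{ij}=[\hat\Phi(x+he_i+he_j)-\hat\Phi(x+he_i)-\hat\Phi(x+he_j)+\hat\Phi(x)]/h^2$.
> 3. Replace $x$ by $x-\sum_i(\hat H^{-1}\hat g)_ie_i$, the basis by one orthonormal for the form $\hat H$, and $\rho$ by $(1+\delta)\rho$.
>
> **Then** run all further rounds at $x$.
>
> **Output:** as soon as $n$ rounds have been run in total, the average of their outputs.

If $\hat H$ is not positive definite or a point leaves the open simplex, the remaining rounds use the uniform vector. If the cost is about to exceed $T$, the algorithm returns $f$ at the current state.

**Theorem 3.** *If $v_*+\sigma^2\le V\le\tau$ and $T\ge\max(3,C\Lambda\tau^2/V)$, then EE-Scan satisfies*
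$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{v_*}T+CK^{7/2}(V\tau)^{2/3}\Big(\frac{\ln T}T\Big)^{4/3}.$$

*Proof.* The claimed remainder is $C\varepsilon V/T$. As before, we reduce the error to a regret, which we then bound stage by stage. The assumptions give
$$\varepsilon\le1/6,\qquad \varepsilon^2T/\tau\ge\Lambda,\qquad \varepsilon V\ge\Lambda/T,\qquad b\le m\le\varepsilon T/4.$$
It follows that $4mn\ge(1-3\varepsilon)T$. We use Bernstein's inequality in martingale form [26]: increments bounded by $\beta$, with total conditional variance at most $s^2$, have sum at least $u$ with probability at most $\exp(-u^2/(2s^2+2\beta u/3))$.

Each step of $Q_x$ has a cost in $[0,\tau]$ with conditional mean $1$. So the $n$ rounds exceed the budget with probability at most $\exp(-\varepsilon^2T/(3\tau))\le T^{-3}$. The squared error never exceeds $1$, so it suffices to analyze the algorithm without the budget cutoff.

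Let $x^{(t)}$ be the point used on round $t$. The output of that round is conditionally unbiased. By (9), its conditional variance is at most
$$\frac{2mF(x^{(t)})+\sigma^2}{8m^2}\le\frac{F(x^{(t)})+\varepsilon V}{4m}.$$
Lemma 4 gives $F_*\le v_*+2\varepsilon V$. Orthogonality of martingale differences now yields
$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{1+6\varepsilon}T\Big(v_*+3\varepsilon V+\frac1n\,\mathbb E\sum_{t=1}^n\big(F(x^{(t)})-F_*\big)\Big).\tag{8}$$

Suppose that all earlier values $\hat\Phi$ had error at most $h^3$. By Lemma 5, every current query point then satisfies $F-F_*\le3K/\rho$. Since $\varepsilon V\le K/\rho$, Lemma 4 gives $\mathbb Ey^2\le CbK/\rho$ and $|y|\le2m$. It also bounds the bias of $y$ by $4T^{-2}$, which is at most $h^3/(2\rho)$ when the constant in the theorem is large. Hence
$$C\Big(\frac{bK\rho}{h^6}+\frac{m\rho}{h^3}\Big)\ln T$$
rounds estimate $\Phi_\rho$ to within $h^3$ with probability at least $1-2T^{-4}$. We choose $C_1$ so that Step 1 runs at least this many rounds.

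There are at most $T$ evaluations. By induction, all completed ones are accurate with probability at least $1-2T^{-3}$. Since $F\le2b\le2T$, the failure event contributes at most $4T^{-2}\le\varepsilon V$ to the average in (8).

On the good event, the rounds at one query point have total regret at most
$$(C_1mK^7\rho\ln T+1)\,\frac{3K}\rho\le CmK^8\ln T.$$
A stage has at most $(K+1)^2$ query points. There are at most $C\sqrt K\ln T$ stages, because $K/(\varepsilon V\rho_0)\le T^2$. After the last stage, each round has regret at most $3\varepsilon V$, again by Lemma 5. The average regret in (8) is therefore at most
$$\frac{CmK^{21/2}\ln^2T}n+4\varepsilon V\le\frac{Cb^2\Lambda}T+4\varepsilon V\le C\varepsilon V.\qquad\square$$

The instances of Theorem 2 with $V=1$ have unit costs, and $v_*\le V_*$. So the exponent $4/3$ is also optimal against the best random scan.

## 6 Performance Without Exact Refreshes

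Exact draws from $\pi$ are seldom available. One well-behaved kernel can replace them, and its convergence rate need not be known.

Let $\tilde P$ be a $\pi$-invariant kernel with step cost $\tilde c$. Suppose that
$$\|\tilde P^j(x,\cdot)-\pi\|_{\rm TV}\le\kappa(x)e^{-\gamma j}$$
for some $\gamma>0$ and some finite function $\kappa$ with $\pi(\kappa)<\infty$. Run a separate chain with $\tilde P$ from a fixed state $\tilde x$. Answer each refresh by advancing that chain $s=\lceil\ln^2T\rceil$ steps and copying its state. Use the parameters $V=\tau=\tilde cs$.

**Corollary 1.** *Implemented in this way, EE-Chain has mean squared error at most $V_*/T+O(T^{-4/3}\ln^4T)$ as $T\to\infty$, for every fixed instance with $V_*<\infty$. The same holds for EE-Scan with $v_*$ in place of $V_*$.*

*Proof.* For large $T$, the hypotheses of Theorems 1 and 3 hold and at most $T$ refreshes are used. The sequence of answers does not depend on the algorithm's choices. Replace the answers by independent draws from $\pi$, one at a time starting from the first, and let the later ones follow $\tilde P^s$. By the triangle inequality, their joint law moves by at most $(\kappa(\tilde x)+T\pi(\kappa))e^{-\gamma s}$ in total variation. The squared error is at most $1$, so its expectation changes by at most this amount, which is $o(T^{-2})$. The two theorems now give the claim. $\square$

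## 7 Discussion

We showed that the minimax price of not knowing the best of $K$ reversible kernels has the order $(KV^2\tau^2)^{1/3}T^{-4/3}$. The upper bound combines the variance-as-regret identity of [12, 13] with the fact that a restart saves the most variance on the kernels whose variance is hardest to estimate. The lower bound shows that rare traps make the $T^{-3/2}$ rate for independent estimators unattainable.

The proof of Theorem 1 does not require a common state space. Each kernel may have its own target and function, provided that the means agree and each target can be refreshed. It therefore also covers the choice of the number of particles in a pseudo-marginal Metropolis–Hastings sampler.

The results assume a bounded $f$ and reversible kernels, and the lower bound concerns algorithms that cannot jump back to stored states. We have not optimized the constants or tested the algorithms numerically. For random scans, the right power of $K$ remains open between $1/3$ and $7/2$.

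## Appendix A: Second and Fourth Moments of a Block

Let $X_1,X_2,\ldots$ be a stationary chain with reversible kernel $P$ and $v=v(P)<\infty$. Define
$$S_j=\sum_{i=1}^j\bar f(X_i),\qquad g_r(\lambda)=\sum_{j=0}^{r-1}\lambda^j,\qquad G_m=\max_{r\le m}\|g_r(P)\bar f\|_\pi.$$
Summing the covariances gives
$$\mathbb E\|S_m\|^2=mv-\int d_m\,d\nu,\qquad d_m(\lambda)=\frac{2\lambda(1-\lambda^m)}{(1-\lambda)^2}=\frac{2\lambda g_m(\lambda)}{1-\lambda}\ge-1.\tag{9}$$
The last inequality holds because $0\le g_m(\lambda)\le1$ when $\lambda<0$.

**Lemma 1.** *We have $\mathbb E\|S_m\|^4\le144m^2G_m^2$. Moreover, $Z=S_m/m$ satisfies*
$$\mathbb E\|Z\|^2+\frac{\mathbb E\|Z\|^4}{144}\le\frac vm+\frac{2\sigma^2}{m^2}.$$

*Proof.* The first claim is a version of Rio's moment inequality [24], and we use his summation by parts. Let $\psi(x)=\|x\|^2x$ and $\Theta=\max_{l\le m}\mathbb E\|S_l\|^4$. By convexity,
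$$\|S_j\|^4-\|S_{j-1}\|^4\le4\langle\psi(S_j),\bar f(X_j)\rangle.$$
Sum over $j\le l$, expand $\psi(S_j)$ as a telescoping sum, and use the Markov property. This gives
$$\mathbb E\|S_l\|^4\le4\sum_{i=1}^l\mathbb E\big\langle\psi(S_i)-\psi(S_{i-1}),\,(g_{l-i+1}(P)\bar f)(X_i)\big\rangle.$$
The derivative of $\psi$ at $x$ has norm at most $3\|x\|^2$, and $\|S_i-S_{i-1}\|\le1$. Hence
$$\|\psi(S_i)-\psi(S_{i-1})\|\le\tfrac32\big(\|S_i\|^2+\|S_{i-1}\|^2\big).$$
By Cauchy–Schwarz, $\Theta\le12m\sqrt\Theta\,G_m$, which proves the first claim.

Next we show that $g_r^2\le2+d_m$ for $r\le m$. If $\lambda<0$, then $g_r^2\le1\le2+d_m$. If $0\le\lambda<1$, then
$$g_r^2\le(1+\lambda g_{m-1})^2\le2+2\lambda^2g_{m-1}^2\le2+\frac{2\lambda g_m}{1-\lambda}=2+d_m.$$
There is no spectral mass at $1$, since $v<\infty$. Integrating against $\nu$ and using (9), we obtain
$$\frac{\mathbb E\|S_m\|^4}{144m^2}\le G_m^2\le2\sigma^2+mv-\mathbb E\|S_m\|^2.$$
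Dividing by $m^2$ finishes the proof. $\square$

## Appendix B: Second-Order Regret Bound

Bounds in terms of the comparator's second moment are known for adversarial bandits, with a logarithmic factor [19]. For independent losses, rule (1) avoids that factor.

**Lemma 2.** *Suppose that each arm has i.i.d. losses in $[0,1]$, and let $\ell$ be distributed as a loss of any fixed arm $k$. For every $a>1$, rule (1) satisfies*
$$\mathbb E\sum_{t=1}^n\ell_t\le n\Big(\mathbb E\ell+\frac{\mathbb E\ell^2}{2(a-1)}\Big)+K(a+1).$$

*Proof.* Draw the losses of each arm in advance. Let $s_N$ be the sum of the first $N$ losses of arm $k$, and put $U=\sup_{N\ge1}(s_N-a)_+/N$.

The index of arm $k$ never exceeds $U$. So $A_j\le a+N_jU$ just before the last pull of any arm $j$, and that pull adds at most $1$. Summing over the arms gives
$$\sum_t\ell_t\le nU+K(a+1).$$

It remains to bound $\mathbb EU$. For $\theta>0$, let $h(\theta)=\sum_{j\ge1}\theta^j/(j+1)!$. Since $\ell^j\le\ell^2$ for $j\ge2$,
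$$\mathbb Ee^{\theta\ell}\le\exp\big(\theta[\mathbb E\ell+h(\theta)\mathbb E\ell^2]\big).$$
The maximal inequality for nonnegative supermartingales gives
$$\Pr\big(U>\mathbb E\ell+h(\theta)\mathbb E\ell^2\big)\le e^{-a\theta}.$$
The function $h$ increases from $0$ to $\infty$. Therefore
$$\mathbb EU-\mathbb E\ell\le\mathbb E\ell^2\int_0^\infty h'(\theta)e^{-a\theta}d\theta=\mathbb E\ell^2\sum_{j\ge1}\frac{a^{-j}}{j+1}\le\frac{\mathbb E\ell^2}{2(a-1)}.\qquad\square$$

## Appendix C: Identifying the Hidden Kernel

**Lemma 3.** *In the proof of Theorem 2, $\mathbb E[1-T_i/T+pR/M]\ge1/16$.*

*Proof.* We adapt the change of measure in [21]. Fix $\theta$ and $s$. Let $\Pr_i$ be the law under index $i$. Let $\Pr_0$ be the law when every kernel flips with probability $\beta_u$. The target $\pi$ is the same under all of these laws.

Interrupt the algorithm just before any refresh that would make $R>M/p$. Let $E_i$ be the event that it finishes uninterrupted with $T_i>3T/4$. These events are disjoint. They are determined by the interrupted transcript and the algorithm's randomness.

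For this transcript, only steps with $P_i$ contribute to $\mathrm{KL}(\Pr_0\|\Pr_i)$. Each contributes
$$\mathrm{KL}\big(\mathrm{Ber}(\beta_u)\,\|\,\mathrm{Ber}((1+\eta)\beta_u)\big)\le\frac{\eta^2\beta_u}{1-(1+\eta)\beta_u}\le2\eta^2\beta_u.$$
The counting used for (7) shows that the expected number of flips under $\Pr_0$ is at most $2\gamma pT+p\cdot M/p=3M$. So the $K$ divergences sum to at most $6\eta^2M=K/8$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_i\Pr\nolimits_i(E_i)\le\frac1K+\frac14\le\frac34.$$
The variable $1-T_i/T+pR/M$ is nonnegative, and it is at least $1/4$ outside $E_i$. Averaging over $\theta$ and $s$ proves the claim. $\square$

## Appendix D: Noise in the Variance Estimates

On centered functions, $P_0=(1-1/\tau)I$, so $\|Q_x\|\le1-1/b$. Put
$$L_x=I-Q_x,\qquad \varphi(x)=\langle\bar f,L_x^{-1}\bar f\rangle_\pi.$$
Then $F=2\varphi-\sigma^2\le2b$.

**Lemma 4.** *Under the assumptions of Theorem 3, $F_*\le v_*+2\varepsilon V$. In a round at $x$,*
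$$|y|\le2m,\qquad|\mathbb Ey-F(x)|\le4T^{-2},\qquad\mathbb Ey^2\le Cb\,(F(x)-F_*+\varepsilon V).$$

*Proof.* For $x=(0,\alpha)$ we have $L_x=(1-\varepsilon)(I-\sum_k\alpha_kP_k)+I/b$. Hence $\varphi_*=\min\varphi$ satisfies $2\varphi_*\le(v_*+\sigma^2)/(1-\varepsilon)$. This gives the first claim, and also $\varphi_*\le V$.

The bound on $|y|$ follows from $\|D_j\|\le j$. Since $\mathbb E\|D_j\|^2=2\mathbb E\|S_j\|^2$, equation (9) gives
$$|\mathbb Ey-F(x)|=\Big|\frac2m\int\frac{\lambda(\lambda^m-\lambda^{2m})}{(1-\lambda)^2}\,d\nu\Big|\le4be^{-m/b}\le4T^{-2}.$$

For the last claim, note that $(Q_x+\varepsilon P_0)/(1+\varepsilon)$ is a mixture with weight at least $\varepsilon$ on $P_0$. It therefore equals $Q_{x'}$ for some $x'$, and $(1+\varepsilon)L_{x'}=L_x+I/b$. For $l\ge1/b$,
$$\frac1l-\frac1{l+1/b}\ge\frac1{2bl^2}.$$
By the spectral theorem,
$$(1-\varepsilon)\varphi_*\le\frac{\varphi(x')}{1+\varepsilon}\le\varphi(x)-\frac{\|L_x^{-1}\bar f\|_\pi^2}{2b}.$$
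Thus $\|L_x^{-1}\bar f\|_\pi^2\le b(F(x)-F_*+2\varepsilon V)$. Since $g_r(Q_x)=(I-Q_x^r)L_x^{-1}$, we have $G_{2m}\le2\|L_x^{-1}\bar f\|_\pi$. Finally, Lemma 1 gives
$$\mathbb Ey^2\le\frac{\mathbb E\|D_{2m}\|^4+\mathbb E\|D_m\|^4}{4m^2}\le CG_{2m}^2.\qquad\square$$

## Appendix E: Inexact Path Following

Let $\|u\|_x^2=\nabla^2\Phi_\rho(x)[u,u]$, with dual norm $\|\cdot\|_x^*$, and let $\chi_\rho(x)=\|\nabla\Phi_\rho(x)\|_x^*$. We call a point and a basis *$\rho$-centered* if $\chi_\rho(x)\le1/10$ and the Hessian matrix $H$ in that basis satisfies $I/2\preceq H\preceq2I$.

**Lemma 5.** *For a sufficiently small absolute constant $c_0$, the following hold.*

1. *The initial pair is $\rho_0$-centered.*
2. *For a $\rho$-centered pair, all query points lie in the open simplex and satisfy $F-F_*\le3K/\rho$.*
3. *If, in addition, all values $\hat\Phi$ have error at most $h^3$, then the next pair is $(1+\delta)\rho$-centered.*

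*Proof.* We first show that $\Phi_\rho$ is self-concordant. Write $L_x=\sum_kx_kJ_k$, where $J_k=I-\varepsilon P_0-(1-\varepsilon)P_k\succeq0$. For a tangent vector $u$, put
$$|u|^2=\sum_k\frac{u_k^2}{x_k^2},\qquad w=L_x^{-1/2}\bar f,\qquad \mathsf M=L_x^{-1/2}\Big(\sum_ku_kJ_k\Big)L_x^{-1/2}.$$
Since $|u_k|\le|u|x_k$, we have $\|\mathsf M\|\le|u|$. Also, $\varphi(x+su)=\langle w,(I+s\mathsf M)^{-1}w\rangle_\pi$. Expanding in $s$ shows that the derivatives along $u$ satisfy
$$|F'|\le2\varphi|u|,\qquad 0\le F''=4\|\mathsf Mw\|_\pi^2\le4\varphi|u|^2,\qquad|F'''|\le3|u|F''.\tag{10}$$
It follows that
$$|\Phi_\rho'''|\le3|u|\rho F''+2|u|^3\le2(\rho F''+|u|^2)^{3/2}=2\|u\|_x^3,$$
where the second inequality is checked by squaring.

We may therefore use the following standard facts [25, Section 4.1]. If $r=\|u\|_x<1$, then $x+u$ is in the open simplex and
$$(1-r)^2\nabla^2\Phi_\rho(x)\preceq\nabla^2\Phi_\rho(x+u)\preceq(1-r)^{-2}\nabla^2\Phi_\rho(x).\tag{11}$$
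If $\chi=\chi_\rho(x)<1$, then the minimizer $x^\rho$ of $\Phi_\rho$ satisfies $\|x-x^\rho\|_x\le\chi/(1-\chi)$. Let $g$ and $H$ be the gradient and Hessian at $x$. Integrating (11) gives
$$\|\nabla\Phi_\rho(x+u)-g-Hu\|_x^*\le\frac{r^2}{1-r},\qquad\Big|\Phi_\rho(x+u)-\Phi_\rho(x)-g^Tu-\frac{r^2}2\Big|\le\frac{r^3}{3(1-r)}.\tag{12}$$

*Claim 1.* At the uniform vector, $\nabla\Gamma$ vanishes on the tangent space. There, $P_0$ has weight at least $1/(K+1)$, so $\varphi\le(K+1)\tau$ and $\rho_0\varphi\le1/20$. By (10), $\chi_{\rho_0}\le1/10$ and $I\preceq H\preceq1.2I$.

*Claim 2.* A query point $z$ has $\|z-x\|_x\le3h$. For small $c_0$, it lies in the open simplex, and (11) and (12) give $\chi_\rho(z)\le1/3$. Hence $\|z-x^\rho\|_z\le1/2$, and convexity gives $\Phi_\rho(z)-\Phi_\rho(x^\rho)\le1/6$. The same distance bound gives $x^\rho_k\ge z_k/2$, so $\Gamma(x^\rho)-\Gamma(z)\le(K+1)\ln2$.

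If $x^*$ minimizes $F$, then convexity and the optimality of $x^\rho$ give
$$\rho(F(x^\rho)-F_*)\le\nabla\Gamma(x^\rho)^T(x^*-x^\rho)=\sum_k\Big(1-\frac{x_k^*}{x_k^\rho}\Big)\le K+1.$$
Adding the three bounds, we get $\rho(F(z)-F_*)\le2(K+1)\le3K$.

*Claim 3.* We work in the basis $e_1,\ldots,e_K$. By (12), every entry of $\hat g-g$ and of $\hat H-H$ is at most $Ch$ in absolute value. So $\|\hat g-g\|_2$ and $\|\hat H-H\|_{\rm op}$ are at most $Cc_0$.

The step $u=-\hat H^{-1}\hat g$ satisfies $g+Hu=(g-\hat g)+(H-\hat H)u$. For small $c_0$, it follows that
$$0.99H\preceq\hat H\preceq1.01H,\qquad\|g+Hu\|_x^*\le0.01,\qquad\|u\|_x\le0.11.$$
By (11) and (12),
$$\chi_\rho(x+u)\le\frac{0.01+0.11^2/0.89}{0.89}<0.03.$$

Now $\nabla\Phi_{(1+\delta)\rho}=(1+\delta)\nabla\Phi_\rho-\delta\nabla\Gamma$. The Hessian increases with $\rho$ and dominates $\nabla^2\Gamma$, so $\nabla\Gamma$ has dual norm at most $\sqrt{K+1}$. Therefore
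$$\chi_{(1+\delta)\rho}(x+u)\le1.05\cdot0.03+0.05<0.1.$$
By (11), the new Hessian lies between $0.79H$ and $1.33H$, and hence between $\hat H/2$ and $2\hat H$. The new basis is orthonormal for $\hat H$, so the new pair is $(1+\delta)\rho$-centered. $\square$
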